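# Learning-Augmented Online Allocation with the Optimal Number of Predicted Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

An online allocation algorithm repeatedly picks a mixture of $d$-dimensional cost or reward vectors, and is judged by a function of their sum. Cohen and Panigrahi (NeurIPS 2025) obtained $(1\pm\epsilon)$-approximate solutions from a learned parameter of $O(d\log(d/\epsilon))$ bits.

In this paper, we determine how long the parameter has to be. For the MinMax and MaxMin objectives, the answer is $2(d-1)\log_2(1/\epsilon)\pm O(d\log\log(1/\epsilon))$ bits. This removes the $\log d$ factor and identifies the leading constant. The upper bound also holds for minimizing any monotone norm and for maximizing the $p$-mean for any fixed $p\neq0$. For Nash social welfare, the answer is instead $\Theta(d\log(d/\epsilon))$, and for general monotone homogeneous minimization no bound in terms of $d$ and $\epsilon$ exists. Our algorithm is a greedy rule started from predicted initial loads. We analyze it through a fixed point argument and a rounding lemma for monotone Lipschitz maps.

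## 1 Introduction

A learning-augmented online algorithm receives a prediction about its input before the input arrives. If the prediction may be arbitrarily long, it can simply spell out an optimal solution. The strength of a result in this area therefore depends on how little has to be predicted. The length of the prediction also bounds the size of the hypothesis class that a learner must search.

We study this length for online allocation. In each step, the algorithm sees a set of vectors in $\mathbb R^d_+$ and selects a convex combination of them. Its objective is a function of the sum of its selections. The coordinates may be links in a network, machines in a schedule, or agents in a fair division problem. Without predictions, the best competitive ratio for routing and scheduling is logarithmic in $d$ [2, 4]. Cohen and Panigrahi [10] showed that one learned weight per coordinate gives a nearly optimal fractional solution, however long the input is. For the maximum load, their weights come from a net of about $(d^5\epsilon^{-4}\ln(d/\epsilon))^d$ points. The prediction thus has roughly $5d\log d+4d\log(1/\epsilon)$ bits.

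We show that the first term is unnecessary, and that the second should be $2(d-1)\log(1/\epsilon)$. In particular, at any fixed accuracy, a constant number of bits per link or machine suffices. Our lower bound applies to predictions of every kind. The ratio of our two bounds tends to $1$ as $\epsilon\to0$, uniformly in $d$.

The main theorem of [10] is stated for all monotone homogeneous objectives, and we treat this whole class as well. Here the length of the prediction is governed by how widely the optimal loads differ in magnitude. Norms and $p$-means admit short predictions. Nash social welfare needs $\Omega(\log d)$ bits per agent, and some minimization objectives need unboundedly many.

Our parameters differ from those in earlier work on this problem. We predict a fictitious initial load for each coordinate, and then greedily minimize the Euclidean norm. The final state of this process is a nonexpansive function of its initial state, so coarse initial loads give a small error on an average coordinate. The main difficulty is to make the error small on *every* coordinate without a precision that grows with $d$. We resolve it by a volume argument.

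**Organization.** Section 2 gives the model and the results, and Section 3 discusses earlier work. The main algorithm is in Section 4, and the matching lower bound is in Section 5. Section 6 gives applications. The appendices treat objectives whose optimal loads may differ arbitrarily in magnitude.

## 2 Our Contributions

Throughout, $d\ge2$ and $0<\epsilon\le1/8$. Logarithms are binary, and hidden constants are absolute. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector.

**Online Allocation Problem.** At step $t=1,\dots,T$, a finite nonempty set of options $A_t\subseteq\mathbb R^d_+$ arrives. The algorithm irrevocably selects $u_t\in\operatorname{conv}(A_t)$. Its *load vector* is $\ell=\sum_tu_t$, and the goal is to minimize or maximize $f(\ell)$. We write OPT for the offline fractional optimum.

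**Well-Behaved Functions.** As in [10], $f:\mathbb R^d_+\to\mathbb R_+$ is *well-behaved* if it is monotone and $f(c\ell)=cf(\ell)$ for all $c\ge0$. The **MinMax** objective minimizes $\max_i\ell_i$, and the **MaxMin** objective maximizes $\min_i\ell_i$.

**Length of the Learned Parameter.** A *scheme with $B$ bits* is a family of at most $2^B$ deterministic online algorithms, indexed by a parameter. The family may depend on $d$, $\epsilon$ and $f$, but not on the instance or on $T$. The scheme is *$(1\pm\epsilon)$-approximate* if, on every instance, some parameter gives value at most $(1+\epsilon)\mathrm{OPT}$ for minimization, or at least $(1-\epsilon)\mathrm{OPT}$ for maximization. The algorithm is told nothing else, not even the scale of OPT.

In these terms, Theorem 4.1 of [10] asserts that $O(d\log(d/\epsilon))$ bits suffice. Our main results are the following two theorems.

**Theorem 2.1.** *For MinMax, for MaxMin, and for the minimization of any subadditive well-behaved function (in particular, any monotone norm), there is a $(1\pm\epsilon)$-approximate scheme with*
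$$2(d-1)\log(1/\epsilon)+O\big(d+\log\log(1/\epsilon)\big)\ \text{ bits.}$$

**Theorem 2.2.** *Every $(1\pm\epsilon)$-approximate scheme for MinMax or MaxMin has at least*
$$2(d-1)\log(1/\epsilon)-O\big(d\log\log(1/\epsilon)\big)\ \text{ bits.}$$
*This holds even if each step has at most two options and each option affects a single coordinate.*

**General Objectives.** Let $\sigma=1$ for minimization and $\sigma=-1$ for maximization. A vector $a\in\mathbb R^d_+$ is *attainable* if some fractional solution has a load vector $\ell^*$ with $\sigma\ell^*\le\sigma a$. The *spread* of $a$ is
$$\operatorname{spr}(a)=\min_{c>0}\ \frac1d\sum_{i:\,a_i>0}\big|\log(a_i/c)\big|.$$

**Theorem 2.3.** *For every $\rho\ge0$ and each $\sigma$, there is a scheme with*
$$2(d-1)\log(1/\epsilon)+O\big(d\log(2+\rho)+\log\log(1/\epsilon)\big)\ \text{ bits}$$
*that has the following property. For every instance and every attainable $a$ with $\operatorname{spr}(a)\le\rho$, some parameter gives $\ell\le(1+\epsilon)a$ for minimization, or $\ell\ge(1-\epsilon)a$ for maximization.*

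This scheme does not depend on $f$. It is $(1\pm\epsilon)$-approximate for every well-behaved objective whenever an optimal load vector has spread at most $\rho$. The last theorem settles the case of unrestricted spread.

**Theorem 2.4.**

*(a) Every well-behaved maximization objective has a $(1-\epsilon)$-approximate scheme with $O(d\log(d/\epsilon))$ bits.*

*(b) Maximizing the Nash social welfare $(\prod_i\ell_i)^{1/d}$ requires $\Omega(d\log(d/\epsilon))$ bits, for all $\epsilon$ below an absolute constant.*

*(c) Minimizing $(\prod_i\ell_i)^{1/d}$ within a factor of $2$, on instances with an optimal load vector of spread at most $\rho$, requires $\Omega(d\log\rho)$ bits, for all $\rho$ above an absolute constant.*

The bound in (a) is stated in [10, Theorem 4.1]. However, the reduction for general objectives in [10, Appendix F] divides the weights by the optimal loads, which takes them out of the finite net. Part (c) shows that this cannot be repaired for minimization. For maximization, we give a different proof.

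## 3 Related Work

The closest work is that of Cohen and Panigrahi [10], whose model we use. To our knowledge, their net gives the best previous bound for general vector options. It follows a line of work in which each option affects one agent. Lattanzi et al. [14] introduced learned weights for restricted assignment, Li and Xian [15] handled unrelated machines, and Cohen and Panigrahi [9] handled well-behaved objectives. The allocation rules in these papers ignore the current loads, whereas ours depends on them.

Our measure is also known as advice complexity, or as the logarithm of the number of parallel solutions. Albers and Hellwig [1] and Epstein [12] study parallel solutions on identical machines. Our treatment of the unknown scale adapts the interleaved geometric guesses of [1]. Boyar et al. [7] give $(1+\epsilon)$-competitive integral schedules on unrelated machines, with advice that grows with the number of jobs. Dürr, Konrad and Renault [11] prove bounds of $O(n/\epsilon^5)$ and $\Omega(n\log(1/\epsilon))$ for integral bipartite matching, and Chowdhury [8] studies advice for AdWords. The last two objectives are sums over agents, so they tolerate large errors on a few agents. MinMax and MaxMin do not.

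Several of our ingredients are classical. Greedy minimization of the Euclidean norm appears in load balancing [3] and is closely related to max-weight scheduling [18]. Offsetting queues by Lagrange multipliers is used by Huang and Neely [13] for stochastic networks. Reserving a small share of each step for every agent appears in [5, 10], and the normalization of a norm in Section 4.2 is Lozanovskii's [16]. Replacing random choices by a small fixed sample is a standard way to obtain advice [6]. Finally, our rounding lemma is in the spirit of Spencer's theorem [17], in that it avoids the loss of a union bound over coordinates.

## 4 Online Allocation via Learned Initial Loads

We derive Theorems 2.1 and 2.3 from the following additive guarantee.

**Theorem 4.1.** *For $0<\delta\le1/8$ and each $\sigma$, there is a scheme with $2(d-1)\log(1/\delta)+O(d+\log\log(1/\delta))$ bits such that, for every instance and every attainable $a$, some parameter gives*
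$$\sigma\ell\le\sigma a+5\delta\|a\|_\infty\mathbf 1.$$

We use two standard facts.

**Fact 4.2.** *At most $(e(2r+1))^m$ vectors in $\mathbb Z^m$ have $\ell_1$-norm at most $rm$.*

Indeed, the unit cubes centered at these vectors lie in the $\ell_1$-ball of radius $(r+\frac12)m$, and an $\ell_1$-ball of radius $R$ has volume $(2R)^m/m!\le(2eR/m)^m$.

**Fact 4.3.** *Let $Y_R=\{y\in\mathbb R^d_+:\sum_iy_i=R\}$, and let $V:Y_R\to\mathbb R^d$ be continuous. Then some $y^*\in Y_R$ satisfies $R\max_iV_i(y^*)\le y^*\cdot V(y^*)$.*

Indeed, Brouwer's theorem gives a fixed point $y^*$ of $y\mapsto\operatorname{proj}_{Y_R}(y+V(y))$. It satisfies $V(y^*)\cdot(y-y^*)\le0$ for all $y\in Y_R$, and we take $y=R\mathbf e_i$.

### 4.1 Learning-Augmented Allocation at a Known Scale

We first treat targets that lie in the unit cube.

**Lemma 4.4.** *For each $\sigma$, there is a family of $2^{O(d)}\delta^{-2(d-1)}$ online algorithms with the following properties.*

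1. *For every instance and every attainable $a\le\mathbf 1$, some member has $\sigma\ell\le\sigma a+\delta\mathbf 1$.*
2. *If $\sigma=1$ and $\mathbf 1$ is attainable, then every member has $\ell\le(6d/\delta)\mathbf 1$.*

The proof has two steps. We show that good real-valued initial loads exist, and then we discretize them.

**The Greedy Rule.** Write $z_+$ for the coordinatewise positive part of $z$. Given $y\in\mathbb R^d$, the algorithm $\mathrm{Greedy}(y)$ sets $w_0=y$. At step $t$, it selects
$$u_t\in\arg\min_{u\in\operatorname{conv}(A_t)}\|(w_{t-1}+\sigma u)_+\|\qquad\text{and sets}\qquad w_t=(w_{t-1}+\sigma u_t)_+.$$
Ties are broken lexicographically. Let $\ell(y)$ be its load vector, and let $D(y)=w_T-y$. Since $w_t\ge w_{t-1}+\sigma u_t$, we have
$$\sigma\ell(y)\le D(y).\tag{1}$$

**Lemma 4.5.** *The map $y\mapsto y+D(y)$ is $1$-Lipschitz. Moreover, for every $y\in\mathbb R^d$ and every attainable $a$,*
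$$2y\cdot(D(y)-\sigma a)+\|D(y)-\sigma a\|^2\le\|a\|^2.\tag{2}$$

*Proof.* Let $C_t=\sigma\operatorname{conv}(A_t)+\mathbb R^d_+$. Then $w_t$ is the point of least norm in the closed convex set $w_{t-1}+C_t$. Hence $z_t=w_t-w_{t-1}$ lies in $C_t$, and
$$w_t\cdot z_t\le w_t\cdot z\qquad\text{for all }z\in C_t.\tag{3}$$

Consider a second run, with states $w'_t$ and increments $z'_t$. Applying (3) to both runs and adding gives $(w_t-w'_t)\cdot(z_t-z'_t)\le0$. That is,
$$\|w_t-w'_t\|^2\le(w_t-w'_t)\cdot(w_{t-1}-w'_{t-1}).$$
By Cauchy–Schwarz, the distance between the runs never increases. This proves the first claim.

Let $(u^*_t)$ be a solution witnessing that $a$ is attainable. For $t\ge1$, the states are nonnegative and $\sigma w_t$ is nondecreasing in $t$. Using (3) with $z=\sigma u_t^*$, we get
$$\frac{\|w_T\|^2-\|y\|^2}{2}\le\sum_tw_t\cdot z_t\le\sum_t\sigma w_t\cdot u^*_t\le\sigma w_T\cdot\sum_tu^*_t\le\sigma w_T\cdot a.$$
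Substituting $w_T=y+D(y)$ gives (2). $\square$

**Existence of Good Initial Loads.** Let $a\le\mathbf 1$ be attainable. By (2), $y\cdot(D(y)-\sigma a)\le d/2$ for all $y$. Fact 4.3 with $R=d/\delta$ therefore gives
$$y^*\in Y_{d/\delta}\qquad\text{with}\qquad D(y^*)\le\sigma a+(\delta/2)\mathbf 1.\tag{4}$$

**Discretizing the Initial Loads.** If we round $y^*$ to a grid of width $\eta$, Lemma 4.5 bounds the change in a coordinate of $D$ only by $O(\eta\sqrt d)$. To avoid the factor $\sqrt d$, we average the greedy runs started at the corners of a nearby grid cell. We show that $O(d)$ bits suffice to describe a good average.

For $x\in\mathbb R^d$, let $\langle x\rangle$ be the random vector with mean $x$ whose coordinates are independent and lie in $\{\lfloor x_i\rfloor,\lfloor x_i\rfloor+1\}$. For $G:\mathbb R^d\to\mathbb R^d$, define $\bar G(x)=\mathbb E\,G(\langle x\rangle)$. We call $G$ a *monotone map* if $(G(x)-G(x'))\cdot(x-x')\ge0$ for all $x,x'$.

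**Lemma 4.6.** *There is a set $P\subseteq[0,1)^d$ of size $2^{O(d)}$ with the following property. For every $2$-Lipschitz monotone map $G$ and every $x^*$ with $G(x^*)=0$, there are $n\in\mathbb Z^d$ and $p\in P$ such that*
$$\|n-x^*\|_1\le5d/2\qquad\text{and}\qquad\|\bar G(n+p)\|_\infty\le4.$$

*Proof.* We first show that the good points occupy a large volume near $x^*$.

**Claim 4.7.** *The set $W=\{x:\|x-x^*\|_1\le3d/2,\ \|\bar G(x)\|_\infty\le3\}$ has volume at least $(2/3)^d$.*

*Proof.* Fix $x$ and let $X=\langle x\rangle$. Since $\mathbb EX=x$,
$$\bar G(x)\cdot(x-x^*)=\mathbb E\big[G(X)\cdot(X-x^*)\big]-\mathbb E\big[(G(X)-G(x))\cdot(X-x)\big]\ge-2\,\mathbb E\|X-x\|^2\ge-\frac d2.$$
Let $\kappa$ clip each coordinate to $[-2,2]$, and define $F(x)=\bar G(x)+\kappa(x-x^*)$. For real $s$ and $|\zeta|\le1$, we have $(\kappa(s)-\zeta)s\ge|s|(\min\{|s|,2\}-1)\ge|s|-1$. Hence, for every $z\in[-1,1]^d$,
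$$(F(x)-z)\cdot(x-x^*)\ge\|x-x^*\|_1-3d/2.\tag{5}$$
The map $F$ is continuous, and the right side of (5) is positive on a large sphere around $x^*$. By Brouwer's theorem, $F(x)=z$ has a solution. This solution has $\|x-x^*\|_1\le3d/2$ by (5), and $\|\bar G(x)\|_\infty\le1+2$ by the definition of $F$. Thus $F(W)\supseteq[-1,1]^d$.

Inside a unit cell, $\partial_j\bar G$ is an average of differences $G(c+\mathbf e_j)-G(c)$, so its norm is at most $2$. Therefore $F$ is Lipschitz, and almost everywhere each column of its Jacobian has norm at most $3$. By Hadamard's inequality, the determinant is at most $3^d$ in absolute value. The area formula now gives $2^d\le\operatorname{vol}F(W)\le3^d\operatorname{vol}W$. $\square$

Every cell $n+[0,1)^d$ that meets $W$ lies, with its closure, in the $\ell_1$-ball of radius $5d/2$ around $x^*$. This ball has volume at most $(5e)^d$. So one such cell contains a part of $W$ of volume at least $(2/(15e))^d\ge21^{-d}$. Fix this cell. At its corners, $\|G\|_\infty\le5d$.

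Call any map $\tau:\{0,1\}^d\to\{-5d,\dots,5d\}^d$ a *table*, and let
$$U_\tau=\{p\in[0,1)^d:\|\mathbb E\,\tau(\langle p\rangle)\|_\infty\le7/2\}.$$
There are $(10d+1)^{d2^d}$ tables. Draw $1+\lceil21^d\,d\,2^d\ln(10d+1)\rceil$ independent uniform points from $[0,1)^d$. By a union bound, with positive probability they hit every $U_\tau$ of volume at least $21^{-d}$. Let $P$ be such a set of points. It depends only on $d$.

Finally, let $\tau(c)$ be $G(n+c)$ rounded to a nearest integer vector. Then $\mathbb E\,\tau(\langle p\rangle)$ and $\bar G(n+p)$ differ by at most $1/2$ in each coordinate, for all $p\in[0,1)^d$. Hence $U_\tau$ has volume at least $21^{-d}$ and contains some $p\in P$. This $p$ satisfies $\|\bar G(n+p)\|_\infty\le4$. $\square$

*Proof of Lemma 4.4.* Let $\eta=\delta/8$. The parameters are the points $x=n+p$, where $p\in P$ and $n\in\mathbb Z^d$ is within $\ell_1$-distance $5d/2$ of $Y_{8d/\delta^2}$. The algorithm with parameter $x$ simulates $\mathrm{Greedy}(\eta X)$ for every value $X$ of $\langle x\rangle$. At each step it selects the expectation of their choices. This is a deterministic online fractional algorithm, and its load vector is $\mathbb E\,\ell(\eta\langle x\rangle)$.

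We count the parameters. The first $d-1$ coordinates of $n$ have $\ell_1$-norm at most $8d/\delta^2+5d/2\le21(d-1)/\delta^2$. Given these, the last coordinate has at most $5d+1$ possible values. By Fact 4.2, there are $2^{O(d)}\delta^{-2(d-1)}$ parameters.

For property 1, take $y^*$ from (4), and set
$$x^*=y^*/\eta\in Y_{8d/\delta^2},\qquad G(x)=\big(D(y^*)-D(\eta x)\big)/\eta.$$
By Lemma 4.5, $G$ is the identity minus a $1$-Lipschitz map. Hence it is monotone and $2$-Lipschitz, and $G(x^*)=0$. Lemma 4.6 gives a parameter $x$ with $\|\bar G(x)\|_\infty\le4$. By (1) and (4), its load vector satisfies
$$\sigma\ell\le\mathbb E\,D(\eta\langle x\rangle)=D(y^*)-\eta\bar G(x)\le\sigma a+\delta\mathbf 1.$$

For property 2, every simulated run starts from a vector $y$ with $\|y\|\le\eta(8d/\delta^2+7d/2)\le2d/\delta$. Inequality (2) with $a=\mathbf 1$ gives $\|D(y)-\mathbf 1+y\|^2\le\|y\|^2+d$. Therefore $\ell_i(y)\le D_i(y)\le1+2\|y\|+\sqrt d\le6d/\delta$. $\square$

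### 4.2 Unknown Scales and Well-Behaved Objectives

**Guessing the Scale.** The scale of an instance is unbounded, so it does not fit in the parameter. We predict only its logarithm modulo a small integer.

Here and in Appendix A, let $m_{it}=\max_{v\in A_t}v_i$ and $M_i(t)=\sum_{s\le t}m_{is}$. We call $M_i=M_i(T)$ the *monopolist value* of agent $i$.

*Proof of Theorem 4.1.* Let $Q=2^q$ be the least power of two that is at least $12d/\delta^2$. The parameter contains a member $\mathcal A$ of the family in Lemma 4.4 and a residue $r\in\{0,\dots,q-1\}$. For maximization, it also contains a set $J\subseteq[d]$. The total length is as claimed.

The algorithm maintains a nondecreasing estimate $\lambda_t$, defined below. When $\lambda_t>0$, let $g_t$ be the least element of $\Gamma_r=\{2^rQ^j:j\in\mathbb Z\}$ that is at least $\lambda_t$. A *phase* is a maximal interval of steps with the same $g_t$. In each phase, we run a fresh copy of $\mathcal A$ on the sets $A_t/g_t$.

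Let $\Lambda=\|a\|_\infty$. If $\Lambda>0$, let $g$ be the power of two in $[\Lambda,2\Lambda)$, and choose $r$ so that $g\in\Gamma_r$.

*Minimization.* Let $\lambda_t$ be the optimal MinMax value of the first $t$ steps, so $\lambda_T\le\Lambda$. While $\lambda_t=0$, the zero vector is an option and we select it. We may thus assume $\lambda_T>0$.

Suppose first that $\lambda_T\ge\delta\Lambda$. Then $g/Q<\lambda_T\le g$, so the last phase has scale $g$. The vector $\mathbf 1$ is attainable in every scaled phase. By property 2, the earlier phases together add at most $(6d/\delta)\,g/(Q-1)\le\delta g$ to each coordinate. In the last scaled phase, $a/g\le\mathbf 1$ is attainable. By property 1, some $\mathcal A$ gives
$$\ell\le a+2\delta g\mathbf 1\le a+4\delta\Lambda\mathbf 1.$$
If $\lambda_T<\delta\Lambda$, we apply this argument to the attainable vector $\lambda_T\mathbf 1$ in place of $a$. This gives $\ell\le(1+4\delta)\lambda_T\mathbf 1\le2\delta\Lambda\mathbf 1$.

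*Maximization.* We may assume $\Lambda>0$. In every step and for every agent $i$, we reserve a fraction $\delta/d$ for an option attaining $m_{it}$. Choose $J=\{i:M_i\ge d\Lambda/\delta\}$. The reserved fractions give each $i\in J$ at least $\Lambda\ge a_i$.

The remaining fraction $1-\delta$ follows the phases, with
$$\lambda_t=(\delta/d)\max_{i\notin J}M_i(t)\le\Lambda.$$
An empty maximum is $0$, and we choose arbitrarily while $\lambda_t=0$. Let $t_0\ge0$ be the last time with $\lambda_{t_0}\le g/Q$. For $i\notin J$, we have $M_i(t_0)\le dg/(\delta Q)\le\delta g$. If $t_0=T$, then $a_i\le\delta g$ for all $i\notin J$, and we are done.

Otherwise, the steps after $t_0$ form one phase of scale $g$. In this scaled phase, the vector equal to $(a_i/g-\delta)_+$ outside $J$ and to $0$ on $J$ is attainable. By property 1, some $\mathcal A$ gives every $i\notin J$ the load
$$\ell_i\ge(1-\delta)(a_i-2\delta g)\ge a_i-5\delta\Lambda.\qquad\square$$

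**Rescaling the Coordinates.** For general objectives, we also predict the relative magnitudes of the coordinates, up to factors of two.

*Proof of Theorem 2.3.* Let $c$ attain the minimum in $\operatorname{spr}(a)$. Set $k_i=\lceil\log(a_i/c)\rceil$ if $a_i>0$, and $k_i=0$ otherwise. Then $\|k\|_1\le(\rho+1)d$. By Fact 4.2, we can add $k$ and the set $Z=\{i:a_i=0\}$ to the parameter using $O(d\log(2+\rho))$ bits.

For minimization, the algorithm discards all options that are positive somewhere on $Z$. With the correct $Z$, some option remains in every step and $a$ remains attainable. (If a wrong $Z$ leaves no option, the algorithm acts arbitrarily.)

In both directions, the algorithm divides coordinate $i$ by $2^{k_i}$ and applies Theorem 4.1 with $\delta=\epsilon/10$. The positive coordinates of the scaled target lie in $(c/2,c]$. So the error in a coordinate $i\notin Z$ is at most $5\delta c2^{k_i}\le\epsilon a_i$. $\square$

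*Proof of Theorem 2.1.* For MinMax and MaxMin, apply Theorem 4.1 with $a=\mathrm{OPT}\cdot\mathbf 1$ and $\delta=\epsilon/5$.

Now let $f$ be subadditive. Coordinates with $f(\mathbf e_i)=0$ do not affect $f$, so we drop them; if fewer than two coordinates remain, the problem is trivial. The set $K=\{x\ge0:f(x)\le1\}$ is then compact and convex. Let $b>0$ maximize $\prod_ib_i$ over $K$. The vector $b$ depends only on $f$, and first-order optimality gives $\sum_ix_i/b_i\le d$ for all $x\in K$.

Let $a$ be an optimal load vector. Let $k_i$ be the least nonnegative integer with $a_i\le\mathrm{OPT}\cdot b_i2^{k_i}$. If $k_i\ge1$, then $k_i\le2^{k_i-1}<a_i/(\mathrm{OPT}\cdot b_i)$. Hence $\sum_ik_i\le d$, and $k$ costs $O(d)$ bits.

The algorithm divides coordinate $i$ by $s_i=b_i2^{k_i}$ and applies Theorem 4.1. The scaled target is at most OPT in each coordinate, so some parameter gives
$$\ell\le a+5\delta\,\mathrm{OPT}\cdot s\le a+5\delta(\mathrm{OPT}\cdot b+2a).$$
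Thus $f(\ell)\le(1+15\delta)\mathrm{OPT}$, and we take $\delta=\epsilon/15$. $\square$

## 5 A Matching Lower Bound

In this section, we prove Theorem 2.2. The hard instance hides two numbers for each of $d-1$ machines: an exchange rate, and a fraction that breaks ties at that rate. We reveal the rate gradually, so that the algorithm must anticipate almost all of its bits as well as those of the fraction.

All our lower bounds use the following observation. If every deterministic algorithm succeeds with probability at most $\gamma$ on some random instance, then a scheme needs at least $\log(1/\gamma)$ bits.

**The Instance.** Let $n=d-1$. The coordinates are a *hub* $0$ and *leaves* $1,\dots,n$. A *job* of length $\lambda$ and slope $s$ at leaf $j$ is a step with the two options $\lambda\mathbf e_j$ and $(\lambda s/n)\mathbf e_0$.

For an integer $h\ge1$, let $h_0=h$ and $h_{r+1}=\lfloor h_r/2\rfloor$. Let $k=\lfloor\log h\rfloor+1$, so that $h_k=0$. Set $\Delta=2^{-h}$ and $L=2(k+1)$. We choose the largest $h$ with $\epsilon L\le\Delta$; note that $h=1$ qualifies. Then
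$$k\le1+\log\log(1/\epsilon)\qquad\text{and}\qquad h\ge\log(1/\epsilon)-\log(4(k+2)).\tag{6}$$

Independently for each leaf $j$, draw $S_j$ uniformly from $\{0,\dots,2^h-1\}$ and $\theta_j$ uniformly from $[0,1]$. Let $\beta_j=1+\Delta S_j\in[1,2]$. Let $B_{jr}$ be the dyadic block of $2^{h_r}$ consecutive integers that contains $S_j$. The input arrives in stages $r=0,\dots,k$. In stage $r$, for each leaf $j$ and each $i\in B_{jr}$ in increasing order, we release a job of length $2^{-h_r}$ and slope $1+\Delta i$.

The *reference solution* is defined as follows. In the stages $r<k$, it puts the jobs with $i>S_j$ on the leaf and the others on the hub. In stage $k$, leaf $j$ has a single job, of length $1$ and slope $\beta_j$, and a fraction $\theta_j$ of it goes on the leaf. All reference loads are at most $L$. We end the input with single-option steps that raise each reference load to exactly $L$.

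**Analysis.** Fix a deterministic algorithm. For each job, let $x$ and $x^*$ be the fractions that the algorithm and the reference solution put on the leaf. For $r<k$, define
$$R_{jr}=2^{-h_r}\sum_{i\in B_{jr}}|i-S_j|\,|x_i-x_i^*|,$$
where the sum is over the jobs of leaf $j$ in stage $r$.

**Lemma 5.1.** $\mathbb E\exp\big(-\sum_j\sum_{r<k}R_{jr}\big)\le(7^k\Delta)^n$.

*Proof.* Fix $j$ and $r<k$, and let $N=2^{h_r}$ and $N'=2^{h_{r+1}}$. Renumber the block as $0,\dots,N-1$, and let $S$ be the position of $S_j$ in it. Let $Z=\sum_i(1-x_i)$ and $E=\operatorname{dist}(Z,[S,S+1])$.

If $Z\ge S+1$, then $\sum_{i>S}|x_i-x_i^*|\ge E$. If $Z\le S$, then $\sum_{i<S}|x_i-x_i^*|\ge E$. In either sum, the terms are at most $1$ and occur at distances $1,2,\dots$ from $S$. Hence $R_{jr}\ge E^2/(2N)$.

Let $b=\lfloor S/N'\rfloor$ be the position of $B_{j,r+1}$ within $B_{jr}$. Since $[S,S+1]\subseteq[bN',(b+1)N']$ and $N'^2\ge N/2$,
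$$R_{jr}\ge R'_{jr}:=\tfrac14\operatorname{dist}(Z/N',[b,b+1])^2.$$

The variable $R'_{jr}$ is determined by the input of stages $0,\dots,r+1$. Condition on the input of stages $0,\dots,r$. This fixes $Z$ for every leaf, while the positions $b$ are independent and uniform over $N/N'$ values. For every real $z$,
$$\sum_{b\in\mathbb Z}e^{-\operatorname{dist}(z,[b,b+1])^2/4}\le1+2\sum_{m\ge0}e^{-m^2/4}\le3+2\sqrt\pi<7.$$
So the conditional expectation of $\exp(-\sum_jR'_{jr})$ is at most $(7\cdot2^{h_{r+1}-h_r})^n$. Applying this for $r=k-1,\dots,0$ proves the lemma. $\square$

*Proof of Theorem 2.2.* Consider MinMax first, and write the final loads of the algorithm as $L+\xi_i$. A job of length $\lambda$ and slope $s$ at leaf $j$ contributes $\lambda(\beta_j-s)(x-x^*)$ to $n\xi_0+\sum_j\beta_j\xi_j$. By the choice of $x^*$, this contribution equals $\lambda|\beta_j-s|\,|x-x^*|$. Therefore
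$$n\xi_0+\sum_j\beta_j\xi_j=\Delta\sum_j\sum_{r<k}R_{jr}.\tag{7}$$

Since $\mathrm{OPT}\le L$, success requires $\xi_i\le\epsilon L\le\Delta$ for all $i$. In that case, (7) gives
$$\Delta\sum_{j,r}R_{jr}+\sum_j\beta_j(\Delta-\xi_j)=n\xi_0+\Delta\sum_j\beta_j\le3n\Delta,$$
and hence
$$\sum_{j,r}R_{jr}+\sum_j|1-\xi_j/\Delta|\le3n.\tag{8}$$

Condition on $S_1,\dots,S_n$. This fixes all decisions of the algorithm and all $R_{jr}$, and each $\xi_j$ with $j\ge1$ becomes a constant minus $\theta_j$. So the conditional expectation of $\exp(-\sum_j|1-\xi_j/\Delta|)$ is at most $(2\Delta)^n$. By Lemma 5.1 and Markov's inequality, (8) has probability at most $(2e^37^k\Delta^2)^n$. A scheme thus needs $n(2h-O(k))$ bits, and (6) gives the stated bound.

For MaxMin, exchange the roles of leaf and hub in the reference solution in the stages $r<k$. The right side of (7) changes sign. Since $\mathrm{OPT}\ge L$, success requires $\xi_i\ge-\Delta$ for all $i$. The same proof applies with $-\xi$ in place of $\xi$, and with $Z=\sum_ix_i$ in Lemma 5.1. $\square$

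## 6 Applications

**Online Routing and Scheduling.** In routing, the coordinates are the edges of a network, and each option is the congestion vector of a path. In scheduling, the coordinates are unrelated machines. Theorems 2.1 and 2.2 give the following improvement of [10, Corollary 5.1].

**Corollary 6.1.** *With $d$ edges or machines, $2(d-1)\log(1/\epsilon)+O(d+\log\log(1/\epsilon))$ bits suffice to minimize any given monotone norm of the fractional loads within a factor of $1+\epsilon$. For the makespan on unrelated machines, this is optimal up to an additive $O(d\log\log(1/\epsilon))$.*

**Online Fair Allocation.** The $p$-mean welfare is $f_p(\ell)=(\frac1d\sum_i\ell_i^p)^{1/p}$. It tends to MaxMin as $p\to-\infty$, and to Nash social welfare as $p\to0$. Together with Theorem 2.4(b), the next corollary shows that $p=0$ is the only fixed exponent for which the number of bits per agent must grow with $d$.

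**Corollary 6.2.** *Let $p\ne0$ and $q=\min\{1,|p|\}$. There is a $(1-\epsilon)$-approximate scheme for maximizing $f_p$ with $2(d-1)\log(1/\epsilon)+O(d\log\log(1/\epsilon)+d\log(1/q))$ bits.*

*Proof.* The case $\mathrm{OPT}=0$ is trivial. Spread is invariant under scaling, so we may assume $\mathrm{OPT}=1$. Let $\ell^*$ be optimal, and let $z_i=(\ell_i^*)^p$. These numbers have mean $1$.

Let $\theta=\epsilon q$. Set $a_i=\ell_i^*$ if $z_i\ge\theta$. Otherwise, set $a_i=0$ if $p>0$, and $a_i=\theta^{1/p}$ if $p<0$. Then $a\le\ell^*$, so $a$ is attainable. Also,
$$f_p(a)\ge\min\{(1-\theta)^{1/q},(1+\theta)^{-1/q}\}\ge1-\epsilon.$$
Whenever $a_i>0$, we have $|p|\,|\log a_i|\le\log(1/\theta)+z_i$. Hence $\operatorname{spr}(a)\le(1+\log(1/\theta))/q$. Theorem 2.3 gives a $(1-2\epsilon)$-approximation with the stated number of bits, and we halve $\epsilon$. $\square$

## 7 Closing Remarks

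We determined the length of the prediction needed for near-optimal MinMax and MaxMin allocation, including its leading constant, and showed how far this bound extends to other well-behaved objectives. An additive gap of $O(d\log\log(1/\epsilon))$ remains.

Our bounds concern information and not running time. The algorithm averages up to $2^d$ greedy runs, the set $P$ is obtained by the probabilistic method, and the right parameter comes from a fixed point theorem. The exponential rule of [10], in contrast, is efficient and stateless. Can either of these properties be achieved with $O(d\log(1/\epsilon))$ bits?

## A Maximization with Unrestricted Spread

We prove Theorem 2.4(a) in a stronger form: for every attainable $a$, some parameter gives $\ell\ge(1-\epsilon)a$. Each agent now has its own unknown scale. We use a stateless rule, so that a wrong guess of a scale affects only the steps in which it is made. Let $Q=\lceil3d/\epsilon\rceil$.

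**Lemma A.1.** *There is a family of $Q^{O(d)}$ rules, each mapping a single list of options to fractions, with the following property. If $M_i\le1$ for all $i$ and $\ell^*$ is the load vector of any solution, then some rule gives $\ell\ge\ell^*-Q^{-2}\mathbf 1$.*

*Proof.* Let $\mu_t=\max_{v\in A_t}\|v\|_1$, so that $\sum_t\mu_t\le d$. The rule with parameter $y$ selects the Euclidean projection $u_t$ of $\mu_ty$ onto $\operatorname{conv}(A_t)$, written as a convex combination in a fixed way. Its load vector $\ell(y)$ is $d$-Lipschitz in $y$.

For any $u_t^*\in\operatorname{conv}(A_t)$, the projection inequality gives
$$\mu_ty\cdot(u_t^*-u_t)\le u_t\cdot(u_t^*-u_t)\le\mu_t^2.$$
Hence $y\cdot(\ell^*-\ell(y))\le d$ for all $y$. Fact 4.3 with $R=2dQ^2$ gives $y^*\in Y_R$ with $\ell(y^*)\ge\ell^*-\frac12Q^{-2}\mathbf 1$. Rounding the coordinates of $y^*$ down to multiples of $1/(2d^2Q^2)$ loses at most another $\frac12Q^{-2}$, and leaves $Q^{O(d)}$ parameters. $\square$

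**Coloring the Scales.** When $M_i(t)>0$, the *level* of agent $i$ at step $t$ is $\nu_i(t)=\lceil\log_QM_i(t)\rceil$. An *epoch* of $i$ is a maximal interval of steps with the same level. We color the epochs of each agent online with $2d^2Q+2$ colors.

Suppose that an epoch of $i$ begins at step $t$. Call a color *heavy* if, for some agent $j$, the sum of $m_{js}$ over the steps $s$ in earlier epochs of $i$ with that color exceeds $M_j(t-1)/(2dQ)$. Each $j$ makes at most $2dQ$ colors heavy. We give the new epoch the first color that is not heavy and differs from the color of the preceding epoch of $i$. This coloring does not depend on the parameter.

*Proof of Theorem 2.4(a).* Let $\nu_i=\nu_i(T)$. For each agent $i$, the parameter contains the colors $c_i$ and $c_i'$ of its epochs of levels $\nu_i$ and $\nu_i-1$, with a blank for an epoch that does not exist. It also contains a rule from Lemma A.1. The total length is $O(d\log(d/\epsilon))$.

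At step $t$, the algorithm transforms coordinate $i$ of every option according to the color of the current epoch of $i$. If the color is $c_i$, it divides the coordinate by $Q^{\nu_i(t)}$. If the color is $c_i'$, it divides by $Q^{\nu_i(t)+1}$. In all other cases, it sets the coordinate to zero. It then applies the rule to the transformed list.

We compare this with the *ideal instance*, in which coordinate $i$ is divided by $Q^{\nu_i}$ during the epochs of levels $\nu_i-1$ and $\nu_i$, and is zero elsewhere. The ideal instance has monopolist values at most $1$. For an agent with $M_i>0$, the zeroed steps are worth at most $Q^{\nu_i-2}\le M_i/Q$. The error in Lemma A.1 is also at most $Q^{\nu_i-2}$ in the original units. So some rule, run on the ideal instance, produces fractions whose true value to every agent $i$ is at least $a_i-2M_i/Q$.

The algorithm produces the same fractions, except in steps that belong, for some $i$, to an epoch of level at most $\nu_i-2$ with color $c_i$ or $c_i'$. These colors were not heavy when they were given to the epochs of levels $\nu_i$ and $\nu_i-1$. Hence, for every $j$, the sum of $m_{jt}$ over all exceptional steps is at most $2d\cdot M_j/(2dQ)=M_j/Q$. The algorithm therefore gives each agent $j$ at least $a_j-3M_j/Q\ge a_j-\epsilon M_j/d$.

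Finally, we follow this algorithm on a fraction $1-\epsilon$ of each step, and reserve a fraction $\epsilon/d$ for the best option of each agent. Then
$$\ell_j\ge(1-\epsilon)(a_j-\epsilon M_j/d)+\epsilon M_j/d\ge(1-\epsilon)a_j.$$
Monotonicity and homogeneity give $f(\ell)\ge(1-\epsilon)f(a)$. $\square$

## B Lower Bounds for the Geometric Mean

Let $m=\lfloor d/2\rfloor\ge d/3$. Two of the constructions below group the agents into $m$ pairs. If $d$ is odd, the remaining agent receives load $1$ in a single-option step.

*Proof of Theorem 2.4(b).* We give two random instances.

For the first, let $\pi$ be a uniform permutation of the agents, and let $K=d+1$. Step $t=1,\dots,d$ has the options $K^t\mathbf e_i$ for $i\notin\{\pi(1),\dots,\pi(t-1)\}$, listed by index. Giving step $t$ to $\pi(t)$ yields the product $\prod_tK^t$.

If an algorithm gives $\pi(t)$ a fraction $x_t$ of step $t$, then $\ell_{\pi(t)}\le K^t(x_t+1/d)$. Conditioned on $\pi(1),\dots,\pi(t-1)$, the expectation of $x_t+1/d$ is at most $2/(d-t+1)$. Hence $\mathbb E\prod_t(x_t+1/d)\le2^d/d!$. Even a $\frac12$-approximation requires this product to be at least $2^{-d}$, which has probability at most $4^d/d!$. So $d\log d-O(d)$ bits are necessary.

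For the second instance, each pair first receives a step with the options $(1,0)$ and $(0,1)$. After all these steps, pair $j$ receives the single option $(1-\theta_j,\theta_j)$, where the $\theta_j$ are independent and uniform in $[0,1]$. Then $\mathrm{OPT}\ge1$.

If the algorithm selects $(x_j,1-x_j)$ for pair $j$, the product of the two loads is $1-(x_j-\theta_j)^2\le e^{-(x_j-\theta_j)^2}$. Since $(1-\epsilon)^d\ge e^{-2\epsilon d}$, success requires $\|x-\theta\|^2\le2\epsilon d$. This has probability at most
$$e^{2d}\,\mathbb E\,e^{-\|x-\theta\|^2/\epsilon}\le e^{2d}(4\epsilon)^{m/2}.$$
So $\frac d6\log(1/\epsilon)-O(d)$ bits are necessary. Averaging the two bounds proves the claim. $\square$

*Proof of Theorem 2.4(c).* Let $K=2^{10}$ and $N=\lfloor(\rho-1)/10\rfloor$. Each pair first receives a step with the options $(K^i,K^{-i})$ for $i=1,\dots,N$. After all these steps, each pair receives the single option $(K^s,K^{-s})$, for its own independent uniform $s\in[N]$.

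Suppose that a solution uses fractions $x_1,\dots,x_N$ in a pair. The product of the two loads is $(1+A)(1+B)$, where $A=\sum_ix_iK^{i-s}$ and $B=\sum_ix_iK^{s-i}$. By Cauchy–Schwarz, $AB\ge1$, so the product is at least $4$, with equality when $x_s=1$. The resulting optimal load vector has spread at most $10N+1\le\rho$.

If $x_s\le1/2$, the product is at least $A+B\ge K/2$. If this happens in at least $m/2$ pairs, the approximation ratio is at least $(K/8)^{m/(2d)}\ge2^{7/6}>2$. A $2$-approximation therefore needs $x_s>1/2$ in at least $m/2$ pairs. In each pair, at most one index has a fraction above $1/2$, so this event has probability at most $2^mN^{-m/2}$. Hence $\frac m2\log N-m=\Omega(d\log\rho)$ bits are necessary. $\square$
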